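\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\m}{\mathbf m}
\newcommand{\ba}{\mathbf a}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\rf}{\rho_{\mathrm{floor}}}
\newcommand{\ri}{\rho_{\mathrm{inv}}}
\newcommand{\re}{\rho_{\mathrm E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\TC}{\mathsf{TC}^0}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\dig}{dig}
\DeclareMathOperator{\dist}{dist}

\title{On the Duality between Super-Expressive\\ and Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

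\begin{document}
\maketitle

\begin{abstract}
We determine which functions a neural network of fixed architecture can approximate with short parameters. Known quantitative constructions tabulate the target on a grid, so the length of their parameters is exponential in the dimension $D$. We show that a fixed architecture can instead run a wide network, keeping each neuron in one residue of a single integer. With floor, ReLU and reciprocal activations, $D+4(L-1)$ neurons simulate every network of depth $L$ and arbitrary width, with polynomial bit length for fixed $L$. For ReLU networks with $W$ weights bounded by $P$, an architecture that also uses squared ReLU and depends only on $D$, $L$ and $\delta$ reaches error $\varepsilon$ with $O_{L,\delta}(W(WP/\varepsilon)^\delta)$ bits, which is optimal up to $\delta$. Barron functions therefore need only $O_\delta((D/\varepsilon)^{2+\delta})$ bits. We also prove the converse, for arbitrary real parameters. For every Lipschitz target, the logarithm of the parameter magnitude at fixed architecture is polynomially equivalent to the size of a ReLU network at fixed depth, up to powers of $1/\varepsilon$. On integer inputs, fixed architectures with parameters of polynomial length compute exactly the class $\TC$.
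\end{abstract}

\noindent{\bf Keywords:} Neural network approximation, super-expressive networks, curse of dimensionality, Chinese Remainder Theorem, threshold circuits

\section{Introduction}
\subsection{Background and Our Result}

Approximation theory accounts for part of the success of deep learning by bounding the resources that a network needs to reach a given error. The classical resource is the number of neurons. For general functions of smoothness $s$ on $[0,1]^D$, this number is a power of $\varepsilon^{-D/s}$ \citep{Y17,Lu21}. For targets with suitable structure, such as Barron functions, it falls to a polynomial in $D$ and $1/\varepsilon$ \citep{Barron,EMW}. This ability to exploit structure is a principal reason for using neural networks in high dimension.

Super-expressive networks spend a different resource. Their architecture is fixed, and every accuracy is reached by changing the parameters alone \citep{MP,Y21,ZSY}. \citet{Fan} made the cost explicit. Using the Chinese Remainder Theorem (CRT) with floor, ReLU, squared ReLU and reciprocal activations, they obtained parameter magnitude $\cP$ with $\log\cP=O(\varepsilon^{-2D/s}\log(1/\varepsilon))$. For $s\le1$, the optimal order $\varepsilon^{-D/s}$ has since been attained with other activations \citep{LSYZ,CWW}.

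However, each of these networks stores one record per grid cell and retrieves the record of the current cell. Its cost remains exponential in $D$ even when a small ordinary network represents the target exactly. \citet{Fan} view their bound as dual to the classical theory, and they name the size of the CRT parameter as its first limitation. This leaves a basic question. Does structure that helps a wide network also help a fixed one, and exactly which targets admit short parameters?

In this paper, we prove that the duality holds target by target. The mechanism is to use the CRT for parallel computation. The residues of one integer hold all the neurons of a layer, and a single map
\begin{equation}\label{eq:fraction}
X\longmapsto\Bigl\lfloor K\,\fr\Bigl(\frac{C}{Z-X}\Bigr)\Bigr\rfloor,
\qquad \fr(t):=t-\fl t,
\end{equation}
applies all their activations and the next weight matrix. With the activations of \citet{Fan}, we obtain the following.

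\begin{itemize}
\item \textbf{Simulation of wide networks.} One architecture of width $\max\{D,2\}$ and depth $3L-1$ approximates every depth-$L$ network with Lipschitz activations, whatever its width. For fixed $L$, the bit length is polynomial in the width, the weight bound and $1/\varepsilon$ (Theorem~\ref{thm:sim}).

\item \textbf{Nearly optimal bit length.} A ReLU network with $W$ weights bounded by $P$ costs $O_{L,\delta}(W(WP/\varepsilon)^\delta)$ bits, and the exponent of $W$ cannot be less than one (Theorem~\ref{thm:sharp}). For Barron functions, this replaces the grid cost $\varepsilon^{-D}$ by $(D/\varepsilon)^{2+\delta}$, which removes the curse of dimensionality (Corollary~\ref{cor:barron}). The same bound holds with the single continuous activation of \citet{ZSY} (Corollary~\ref{cor:euaf}).

\item \textbf{Characterization of short parameters.} On $n$-bit integers, fixed architectures with $\log\cP=n^{O(1)}$ compute exactly what threshold circuits of bounded depth and polynomial size compute (Theorem~\ref{thm:tc}). Every super-expressive approximation of a Lipschitz function yields a ReLU approximation of bounded depth whose size is polynomial in $\log\cP$ and $1/\varepsilon$ (Theorem~\ref{thm:converse}). Both results allow real parameters of unlimited precision.
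\end{itemize}

The two paradigms thus approximate the same functions efficiently. Depth in the classical paradigm corresponds to the size of the fixed architecture, and width corresponds to the length of its parameters.

\subsection{Related Work}

\textbf{Parameter size in super-expressive approximation}.
\citet{MP} obtained fixed-size universality from an activation that lists a dense set of functions. Elementary activations were given by \citet{Y21} and \citet{ZSY}. They apply a periodic function to a large multiple of a nonlinear function of the cell address, and choose the multiple by irrational winding. \citet{Fan} reduce one large integer modulo an affine function of the address. The map \eqref{eq:fraction} has the same general shape; the difference lies in the choice of its parameters. \citet{LSYZ} found the joint dependence of the $L^p$ error on width and parameter size for H\"older balls with $s\le1$. For the same classes, \citet{CWW} attained the optimal bit length with $D+1$ neurons, and showed that fewer neurons do not suffice when $D\ge2$. These are worst-case results for smoothness classes. We know of no earlier simulation of wide networks by a fixed architecture with polynomially long parameters and intermediate values.

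\medskip
\noindent\textbf{Integer arithmetic and threshold circuits}.
Arithmetic together with unrestricted exponentiation generates all Kalm\'ar elementary functions \citep{Mazzanti}, at the price of intermediate values as large as towers of exponentials. The closest result to Theorem~\ref{thm:tc} is the finite basis of \citet{Volkov} for uniform $\TC$, which takes bitwise conjunction as a primitive. Here no bitwise operation is available, and obtaining parallelism from arithmetic alone is the main difficulty.

Several ingredients are known. Computing on many residues at once appears in \citet{DPR} and in homomorphic encryption \citep{SV}. Lemma~\ref{lem:lift} is a form of modulus amplification \citep{Toda,BT}. The partial-fraction form of the CRT is used in circuits for division \citep{HAB}. Evaluating a polynomial of any degree with a bounded number of divisions is due to Bshouty; see \citet{LZ}, who also treat several variables. Our contribution is to combine these tools so that the residues exchange information at the cost of a bounded number of operations. The converse extends to floor and reciprocal units the theorem of \citet{Maass} that piecewise polynomial networks of bounded depth and polynomial size, with real weights, compute only functions in $\TC$.

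\section{Preliminaries}

Throughout, $\Omega=[0,1]^D$, $0<\varepsilon\le1/2$, and $\|\cdot\|_\infty$ on functions is the supremum over all points of $\Omega$. Logarithms have base $2$. Constants in $O(\cdot)$ are absolute unless indicated otherwise.

\begin{definition}[Arithmetic Network]
An \emph{arithmetic network} is a layered feedforward network with an affine output, in which each hidden neuron uses one of the activations of \citet{Fan}:
\[
\rf(t)=\fl t,\quad \rho_1(t)=\max\{t,0\},\quad \rho_2(t)=\rho_1(t)^2,\quad
\ri(t)=\begin{cases}1/t,&t\ge1,\\2-t,&t<1.\end{cases}
\]
Its \emph{architecture} consists of the layer sizes and the activation of each neuron. The depth includes the output layer. The width and the neuron count include channels that only carry a value forward.
\end{definition}

\begin{definition}[Parameter Magnitude and Bit Length]
We write $\cP(\Phi)$ for the largest absolute value of a weight or bias of $\Phi$. A reduced fraction $a/b$ has bit length $\lceil\log(|a|+2)\rceil+\lceil\log(b+1)\rceil$. If all parameters are rational, $\cB(\Phi)$ denotes their largest bit length. Thus $\log\cP(\Phi)\le\cB(\Phi)$.
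\end{definition}

\begin{definition}[Wide Network]
A \emph{wide network} of depth $L\ge2$, width $N$ and magnitude $P\ge1$ is a function $g=z_1^{(L)}$ defined by
\[
y^{(0)}=\x,\qquad
z_j^{(l)}=b_j^{(l)}+\sum_{i=1}^{N_{l-1}}w_{ji}^{(l)}y_i^{(l-1)},\qquad
y_j^{(l)}=\varphi_{l,j}(z_j^{(l)}),\qquad 1\le j\le N_l .
\]
Here $N_0=D$, $N_L=1$, every $N_l\le N$, and all weights and biases lie in $[-P,P]$. Each $\varphi_{l,j}$ is $1$-Lipschitz with $|\varphi_{l,j}(0)|\le1$. The number of weights is $W=\sum_lN_{l-1}N_l$. If every $\varphi_{l,j}=\rho_1$, then $g$ is a \emph{ReLU network}.
\end{definition}

\begin{definition}[Barron Function \citep{Barron,EMW}]
The Barron ball $\mathcal K_D$ consists of the functions $f(\x)=\int\rho_1(\ba\cdot\x+b)\,d\mu(\ba,b)$, where $\mu$ is a signed measure on $\{\|\ba\|_1+|b|\le1\}$ of total variation at most $1$.
\end{definition}

The next two definitions describe the data and the basic operation of our construction.

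\begin{definition}[Register]
Fix distinct primes $p_1,\dots,p_n$ with product $M$. An integer $X$, called a \emph{register}, \emph{holds} $(a_1,\dots,a_n)\in\Z^n$ if $X\equiv a_i\pmod{p_i}$ for all $i$. It has \emph{range} $R$ if $(X\bmod p_i)<R$ for all $i$.
\end{definition}

By the CRT, each vector is held by exactly one register in $[0,M)$. Sums and products of registers hold the coordinatewise sums and products. By Chebyshev's bound, the first $n$ primes greater than $R\ge2$ satisfy
\begin{equation}\label{eq:primes}
\log M=O(n\log(n+R)).
\end{equation}

\begin{definition}[Fraction Map]\label{def:fraction}
A \emph{fraction map} is a map \eqref{eq:fraction} with nonnegative integers $K,C,Z$, applied to integers $X<Z$. Four neurons in three layers compute it:
\[
u=\ri(Z-X),\qquad (u',u'')=\bigl(\rho_1(Cu),\,\rf(Cu)\bigr),\qquad \rf(Ku'-Ku'').
\]
\end{definition}

\begin{definition}[Threshold Circuit]
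A threshold circuit is an acyclic Boolean circuit with gates $\mathbf 1[\sum_iw_iy_i\ge\tau]$, where $w_i\in\{-1,0,1\}$ and $\tau\in\Z$. Its size counts inputs, gates and outputs. Integers are written in binary, with two's complement for signs. The non-uniform class $\TC$ consists of the sequences of functions that have threshold circuits of bounded depth and polynomial size.
\end{definition}

We use two published facts about these circuits.
\begin{itemize}
\item[(F1)] Comparison, multiplication, integer division and the sum of $n$ integers, all with $n$-bit operands, have threshold circuits of depth $O(1)$ and size $n^{O(1)}$ \citep{HAB}.
\item[(F2)] A linear threshold function of $n\ge2$ Boolean variables with real weights can be written with integer weights and threshold of $O(n\log n)$ bits \citep{MTT}.
\end{itemize}

\section{Simulation of Wide Networks}

We first show that one fraction map can replace a hidden layer of any width.

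\begin{theorem}[Wide Network]\label{thm:sim}
For every $D\ge1$ and $L\ge2$ there is an arithmetic architecture of width $\max\{D,2\}$ and depth $3L-1$, with $D+4(L-1)$ hidden neurons, that has the following property. For every wide network $g$ of depth $L$, width $N$ and magnitude $P$, and every $\varepsilon$, some network $\Phi$ with this architecture satisfies
\[
\|\Phi-g\|_\infty\le\varepsilon,\qquad
\cB(\Phi)=O\Bigl(\bigl((3NP)^L/\varepsilon\bigr)^{10}\Bigr).
\]
\end{theorem}

For $L=2$, the theorem says that every network with one hidden layer is approximated by
\[
\Phi(\x)=\alpha+\beta\Bigl\lfloor K\,\fr\Bigl(\frac{C}{Z-\sum_{d=1}^De_d\fl{\sigma x_d}}\Bigr)\Bigr\rfloor
\]
with polynomially long constants. This network has depth $5$ and is no wider than the Lipschitz construction of \citet{Fan}.

\subsection{Idea of the Construction in Theorem \ref{thm:sim}}

\emph{1. Store a layer in one integer.} We round the pre-activations to integers $a_i$ in a range of polynomial size, and hold them in a register $X$. Neuron $i$ contributes to the next layer a vector that depends only on $a_i$. Let $T_i(a_i)$ be a register holding this vector. The next layer is then held by $\sum_iT_i(X\bmod p_i)$.

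\emph{2. Enlarge every residue.} The number $T_i(a_i)$ is as long as a whole register, so it does not fit modulo $p_i$. It does fit modulo a power $p_i^e$. We find one polynomial $F$ such that, for all $i$, the residue $F(X)\bmod p_i^e$ is a prescribed function of $X\bmod p_i$. Its degree is only linear in $e$.

\emph{3. Add across the residues.} Modulo $1$, the fraction $F(X)/M^e$ is a sum of partial fractions $c_i/p_i^e$. By Step 2, we can arrange that $c_i/p_i^e\approx T_i(a_i)/K$. Multiplying by $K$ and rounding gives the required sum exactly.

\emph{4. Evaluate the polynomial by one division.} We store the coefficients of $F$ as the base-$Z$ digits of a single integer. Division by $Z-X$ then produces $F(X)/M^e$ modulo $1$, up to a negligible remainder.

\subsection{Proof of Theorem \ref{thm:sim}}

In the three lemmas below, $p_1,\dots,p_n$ are distinct primes with product $M$, and $R\ge2$. We are given arbitrary tables $T_i:\{0,\dots,R-1\}\to\{0,\dots,H\}$ with $H\ge1$, and we put
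\begin{equation}\label{eq:Kh}
K=nH+1,\qquad h=\lceil\log((n+1)K)\rceil .
\end{equation}

\begin{lemma}[Lifting polynomial]\label{lem:lift}
Let $E,e\ge1$ be integers, and let $v_i(a)\in\Z$ for $1\le i\le n$ and $0\le a<R$. There is $F\in\Z[t]$ of degree less than $RE$, with coefficients in $[0,M^e)$, such that for all $i$, all $0\le a<\min\{R,p_i\}$ and all $j\ge1$,
\[
X\equiv a\pmod{p_i^{\,j}}\quad\Longrightarrow\quad
F(X)\equiv v_i(a)\pmod{p_i^{\min\{jE,\,e\}}}.
\]
\end{lemma}

\begin{proof}
Fix $i$. Two distinct admissible values of $a$ differ by a unit modulo $p_i^e$. Hence the ideals generated by the polynomials $(t-a)^E$ in $(\Z/p_i^e\Z)[t]$ are pairwise comaximal. The CRT in this ring gives $F_i$ with $F_i\equiv v_i(a)$ modulo $(t-a)^E$ for each $a$. After reduction modulo the monic polynomial $\prod_a(t-a)^E$, its degree is less than $RE$.

Choose the coefficients of $F$ in $[0,M^e)$ so that $F\equiv F_i\pmod{p_i^e}$ for every $i$. Then $F(X)-v_i(a)$ is an integer combination of $(X-a)^E$ and $p_i^e$, which proves the claim.
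\end{proof}

\begin{lemma}[Adding across residues]\label{lem:read}
Let $e\ge h$. There are integers $v_i(a)$ with the following property. If $0\le a_i<R$ and $V\in[0,M^e)$ satisfies $V\equiv v_i(a_i)\pmod{p_i^e}$ for all $i$, then
\[
\Bigl\lfloor K\,\frac{V+\theta}{M^e}\Bigr\rfloor=\sum_{i=1}^nT_i(a_i)
\qquad\text{for every }\theta\in[0,1).
\]
\end{lemma}

\begin{proof}
Define $c_i(a)=\lceil p_i^eT_i(a)/K\rceil$ and $v_i(a)=c_i(a)(M/p_i)^e$. Put $T=\sum_iT_i(a_i)$ and $V'=\sum_iv_i(a_i)$. Then
\[
K\,\frac{V'+\theta}{M^e}-T
=\sum_{i=1}^n\Bigl(\frac{Kc_i(a_i)}{p_i^e}-T_i(a_i)\Bigr)+\frac{K\theta}{M^e}.
\]
Each of the $n+1$ terms on the right lies in $[0,K2^{-e})$, so their sum lies in $[0,1)$. Since $T+1\le K$, this also shows that $0\le V'<M^e$. Finally, $V'\equiv v_i(a_i)\pmod{p_i^e}$ for all $i$, so $V=V'$.
\end{proof}

\begin{lemma}[One fraction sums all tables]\label{lem:fraction}
For every integer $Y\ge2$ there is a fraction map $\phi$, with $Z>Y$ and constants of $O(R^2h^2\log(MY))$ bits, such that
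\[
\phi(X)=\sum_{i=1}^nT_i(X\bmod p_i)
\]
for every register $X\in[0,Y]$ of range $R$.
\end{lemma}

\begin{proof}
Take $E=e=h$ and $m=M^h$. Let $F(t)=\sum_jf_jt^j$ be the polynomial of Lemma~\ref{lem:lift} for the values $v_i(a)$ of Lemma~\ref{lem:read}. Let $Z$ be the least multiple of $m$ greater than $Y+YF(Y)$, and put $C=ZF(Z)/m$. For $0\le X\le Y$,
\[
\frac{C}{Z-X}=\frac{q+\theta}{m},\qquad
q=\frac{ZF(Z)-XF(X)}{Z-X}=\sum_jf_j\sum_{r=0}^jZ^rX^{j-r},\qquad
\theta=\frac{XF(X)}{Z-X}.
\]
The coefficients of $F$ are nonnegative, so $0\le\theta<1$. Since $m$ divides $Z$, we have $q\equiv F(X)\pmod m$. Therefore
\[
\fr\Bigl(\frac C{Z-X}\Bigr)=\frac{V+\theta}{m},\qquad V=F(X)\bmod m .
\]
If $X$ has range $R$, Lemma~\ref{lem:lift} with $j=1$ gives $V\equiv v_i(X\bmod p_i)\pmod{p_i^h}$. Lemma~\ref{lem:read} now gives the value of $\phi(X)$.

For the bit length, $F(Y)\le mY^{Rh}$ gives $\log Z=O(Rh\log(MY))$, and $\log(C+1)=O(Rh\log Z)$.
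\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Put $G=3NP$ and $\sigma=\lceil G^L/\varepsilon\rceil$. By induction, $|z_j^{(l)}|\le G^l$ on $\Omega$.

\underline{Rounding}: Define integers
\begin{align*}
\hat z_j^{(1)}&=\fl{\sigma^2b_j^{(1)}}+\sum_d\fl{\sigma w_{jd}^{(1)}}\,\fl{\sigma x_d},\\
\hat z_j^{(l)}&=\fl{\sigma^2b_j^{(l)}}+\sum_it_{ji}^{(l)}(\hat z_i^{(l-1)}),
\qquad t_{ji}^{(l)}(z)=\bigl\lfloor\sigma^2w_{ji}^{(l)}\varphi_{l-1,i}(z/\sigma^2)\bigr\rfloor\quad(l\ge2).
\end{align*}
The errors $\Delta_l=\max_j|\sigma^{-2}\hat z_j^{(l)}-z_j^{(l)}|$ satisfy
\[
\Delta_1\le(2NP\sigma+1)/\sigma^2\le G/\sigma,\qquad
\Delta_l\le NP\Delta_{l-1}+(N+1)/\sigma^2 .
\]
Hence $\Delta_l\le G^l/\sigma\le\varepsilon$, and $|\hat z_j^{(l)}|\le\sigma^2(G^L+\varepsilon)\le\sigma^3$. It suffices to compute $\Phi=\sigma^{-2}\hat z_1^{(L)}$.

\underline{Registers}: Let $R=2\sigma^3+1$, let $p_1<\dots<p_N$ be the first $N$ primes greater than $R$, and put $M_l=p_1\cdots p_{N_l}$. For $1\le l<L$ we construct a register $X_l$ that holds $(\hat z_j^{(l)}+\sigma^3)_j$, and so has range $R$.

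Let $\beta_l\in[0,M_l)$ hold $(\fl{\sigma^2b_j^{(l)}}+\sigma^3)_j$, and let $e_d\in[0,M_1)$ hold $(\fl{\sigma w_{jd}^{(1)}})_j$. We take
\[
X_1=\beta_1+\sum_{d=1}^De_d\fl{\sigma x_d},
\]
which is an affine function of $D$ floor units. For $2\le l<L$, let $T_i(a)\in[0,M_l)$ hold $(t_{ji}^{(l)}(a-\sigma^3))_j$, and take
\[
X_l=\beta_l+\sum_{i=1}^{N_{l-1}}T_i(X_{l-1}\bmod p_i).
\]
All these registers lie in $[0,Y]$ with $Y=2N\sigma p_1\cdots p_N$. By Lemma~\ref{lem:fraction}, each sum is one fraction map of $X_{l-1}$. The constant $\beta_l$ is absorbed into the next bias.

For the last layer, $|t_{1i}^{(L)}(z)|\le\sigma^2P(1+\sigma)+1\le\sigma^4$ whenever $|z|\le\sigma^3$. With the tables $T_i(a)=t_{1i}^{(L)}(a-\sigma^3)+\sigma^4$, one more fraction map returns $\hat z_1^{(L)}$ plus a known constant. The output layer subtracts this constant and divides by $\sigma^2$.

\underline{Bit length}: Since $N\le\sigma$, Eq.~\eqref{eq:primes} shows that $h$ and $\log(MY)$ are $O(N\log\sigma)$ in every use of Lemma~\ref{lem:fraction}. All parameters therefore have $O(\sigma^6N^3\log^3\sigma)=O(\sigma^{10})$ bits.

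\underline{Width and depth}: The network consists of one layer of $D$ floor units, $L-1$ fraction maps and the output layer. Definition~\ref{def:fraction} gives the stated counts.
\end{proof}

\section{Simulation with Nearly Optimal Bit Length}

The architecture of Theorem~\ref{thm:sim} is small, but the exponent in its bit length is large. For ReLU networks, a larger fixed architecture removes almost all of this loss.

\begin{theorem}[ReLU Network]\label{thm:sharp}
Let $D\ge1$, $L\ge2$ and $0<\delta<1$. There is an arithmetic architecture, consisting of one layer of $O_{L,\delta}(D)$ floor units followed by $O_{L,\delta}(1)$ neurons, with the following property. For every ReLU network $g$ of depth $L$ and magnitude $P$ with $W$ weights, and every $\varepsilon$, some network $\Phi$ with this architecture satisfies
\begin{equation}\label{eq:sharp}
\|\Phi-g\|_\infty\le\varepsilon,\qquad
\cB(\Phi)=O_{L,\delta}\bigl(W(WP/\varepsilon)^\delta\bigr).
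\end{equation}
\end{theorem}

The factor $W$ is necessary, whatever the activations. For $N\ge2$, the networks $\sum_{j=0}^{N-1}c_j\rho_1(Nx-j)$ with $|c_j|\le2$ have $W=2N$ and $P=N$, and take all $2^N$ patterns of values $0,1$ at $1/N,\dots,1$. An architecture with $\nu$ parameters of bit length $B$ realizes at most $2^{\nu(2B+1)}$ functions. Error $1/3$ thus requires $\nu(2B+1)\ge W/2$.

For the proof, a \emph{program} is a list of instructions on integers, without branching. Each instruction loads a constant, or forms $a\pm b$, $ab$ or $\fl{a/b}$ (with $b\ge1$) from inputs and earlier results. In particular, $a\bmod b$ takes three instructions. Each instruction takes at most three layers of an arithmetic network, because
\[
4ab=\rho_2(a+b)+\rho_2(-a-b)-\rho_2(a-b)-\rho_2(b-a),\qquad
\fl{a/b}=\rf(a\,\ri(b)),
\]
and a floor unit carries an integer forward. The constants become biases. A program of bounded length is therefore a network of bounded size. In the next two lemmas, the instruction list depends only on $k$, and only the constants vary.

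\begin{lemma}[Polynomial evaluation; cf.\ \citealp{LZ}]\label{lem:poly}
Let $k\ge1$ and $m,R\ge2$, and let $F\in\Z[t]$ have degree less than $R$. A program of length $O(k)$, with constants of $O_k(R^{1+1/k}\log m)$ bits, computes $F(X)\bmod m$ for every $X\in\Z$.
\end{lemma}

\begin{proof}
Reduce the coefficients of $F$ into $[0,m)$. Put $d=\lceil R^{1/k}\rceil$, $\Gamma=d^km^{kd}$, $Z=2\Gamma+1$ and $Z_r=Z^{d^r}$.

First compute $a_r=X^{d^r}\bmod m$ for $0\le r<k$. Each step takes $O(1)$ instructions, since $a_r^d\le\Gamma<Z-a_r$ gives $a_r^d=Z^d\bmod(Z-a_r)$.

Writing exponents in base $d$, we have $F(t)=\widetilde F(t,t^d,\dots,t^{d^{k-1}})$, where $\widetilde F$ has degree less than $d$ in each variable. Put
\[
Y_r=\widetilde F(Z_0,\dots,Z_{r-1},a_r,\dots,a_{k-1}),\qquad 0\le r\le k .
\]
Then $Y_k=F(Z)$ is a constant, and $Y_0\equiv F(X)\pmod m$. As a polynomial in $Z$, the number $Y_r$ has degree less than $d^r$ and coefficients in $[0,\Gamma]$. Thus $0\le Y_r<Z_r/2\le Z_r-a_r$ for $r<k$. Since $Y_{r+1}\equiv Y_r\pmod{Z_r-a_r}$, we obtain
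\[
Y_r=Y_{r+1}\bmod(Z_r-a_r).
\]
These $k$ reductions and one reduction modulo $m$ give the result. Every constant is at most $Z^{d^k}$, which has $O(kd^{k+1}\log m)$ bits.
\end{proof}

\begin{lemma}[Two operations on registers]\label{lem:ops}
Let $k\ge1$, and keep the notation of Eq.~\eqref{eq:Kh}. For registers $X$ of range $R$, with $a_i=X\bmod p_i$, programs of length $O(k)$ compute:
\begin{enumerate}
\item[(a)] the register in $[0,M)$ holding $(\psi(a_i))_i$, for any given $\psi:\{0,\dots,R-1\}\to\Z$, with constants of $O_k(R^{1+1/k}\log M)$ bits;
\item[(b)] the integer $\sum_iT_i(a_i)$, with constants of $O_k(R^2h^{1+2/k}\log M)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use Lemma~\ref{lem:lift} with $E=e=1$ and $v_i=\psi$, and evaluate the polynomial by Lemma~\ref{lem:poly}.

For (b), we enlarge the residues in $k$ stages. Put $E=\lceil h^{1/k}\rceil$ and $e=E^k\ge h$. Let $F_0$ and $F_1$ be the polynomials of Lemma~\ref{lem:lift} for $v_i(a)=a$ and for the values of Lemma~\ref{lem:read}, respectively. Set $X_0=X$ and $X_{j+1}=F_0(X_j)\bmod M^e$. By induction, $X_j\equiv a_i\pmod{p_i^{E^j}}$ for $j<k$. Hence $V=F_1(X_{k-1})\bmod M^e$ satisfies the hypothesis of Lemma~\ref{lem:read}, and the required sum is $\fl{KV/M^e}$.

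For each of the $k$ evaluations, use Lemma~\ref{lem:poly} with its parameter $k$ set to $1$. This takes $O(1)$ instructions and $O((RE)^2e\log M)$ bits, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Operation (b) is cheap when $R$ is small, so we split each neuron into $k$ short digits. Put
\[
k=\Bigl\lceil\frac{4L+3}\delta\Bigr\rceil,\quad
\Lambda=\frac{WP}\varepsilon,\quad G=2WP,\quad
\sigma=\Bigl\lceil\frac{2kG^L}\varepsilon\Bigr\rceil,\quad
Q=2\bigl\lceil(4\sigma G^L)^{1/k}\bigr\rceil .
\]
In this proof, implied constants depend on $L$ and $\delta$. Thus $Q=O(\Lambda^{2L/k})$. For $t\in\Z$, let $\dig_r(t)=\fl{t/Q^r}\bmod Q$. Then $\sum_{r<k}\dig_r(t)Q^r=t\bmod Q^k$.

\underline{Rounding}: Define $\hat y_d^{(0)}=\fl{\sigma x_d}$ and
\begin{equation}\label{eq:digits}
\hat z_j^{(l)}=\fl{\sigma b_j^{(l)}}+\sum_i\sum_{r<k}
\bigl\lfloor w_{ji}^{(l)}Q^r\dig_r(\hat y_i^{(l-1)})\bigr\rfloor,
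\qquad \hat y_j^{(l)}=\rho_1(\hat z_j^{(l)}).
\end{equation}
Let $\Delta_0=1$ and $\Delta_l=\max_j|\hat z_j^{(l)}-\sigma z_j^{(l)}|$. Provided that $0\le\hat y_i^{(l-1)}<Q^k$, we have $\Delta_l\le WP\Delta_{l-1}+kW+1$. Since $|z_j^{(l)}|\le G^l$, induction gives
\[
\Delta_l\le2kG^l\le\sigma\varepsilon,\qquad |\hat z_j^{(l)}|\le2\sigma G^L<Q^k/2 .
\]
The proviso therefore always holds, and it suffices to compute $\Phi=\hat z_1^{(L)}/\sigma$.

\underline{Input}: Let $p_1<p_2<\cdots$ be the primes greater than $(kW+1)Q$, and put $M_l=p_1\cdots p_{N_l}$. By Eq.~\eqref{eq:primes}, $\log M_l=O(N_l\log\Lambda)$. We represent layer $l$ by $k$ registers, of which the $r$th holds $(\dig_r(\hat y_j^{(l)}))_j$. For $l=0$,
\[
\dig_r(\hat y_d^{(0)})=\fl{\sigma x_d/Q^r}-Q\fl{\sigma x_d/Q^{r+1}} .
\]
Multiply by the register that holds the $d$th unit vector and sum over $d$. This gives the input registers as affine functions of $(k+1)D$ floor units.

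\underline{Column sums}: The sum \eqref{eq:digits} has $J=kN_{l-1}+1$ terms. For $s<k$, let $u_{js}\in[0,J(Q-1)]$ be the sum of $\dig_s$ over these terms. Then
\[
\sum_{s<k}u_{js}Q^s\equiv\hat z_j^{(l)}\pmod{Q^k}.
\]
For each pair $r,s<k$, apply Lemma~\ref{lem:ops}(b) to the $r$th register of layer $l-1$, which has range $Q$. Here $T_i(a)\in[0,M_l)$ is the register holding $\bigl(\dig_s\fl{w_{ji}^{(l)}Q^ra}\bigr)_j$. Summing over $r$ and adding a constant for the bias gives a register that holds $(u_{js})_j$.

\underline{Carries and activation}: Put $c_{j0}=0$ and $c_{j,s+1}=\fl{(u_{js}+c_{js})/Q}$. By induction,
\[
0\le c_{js}<J,\qquad u_{js}+c_{js}<JQ,\qquad
\dig_s(\hat z_j^{(l)})=(u_{js}+c_{js})\bmod Q .
\]
For each $s$, one addition and two uses of Lemma~\ref{lem:ops}(a) with range $JQ$ produce the digits and carries for all $j$ at once.

Since $Q$ is even and $|\hat z_j^{(l)}|<Q^k/2$, we have $\hat z_j^{(l)}\ge0$ exactly when $\dig_{k-1}(\hat z_j^{(l)})<Q/2$. One more use of Lemma~\ref{lem:ops}(a) gives a register holding the indicators $\chi_j$ of these events. For $l<L$, multiplying each digit register by it yields the registers of layer $l$. For $l=L$ there is a single prime, so the registers equal the values they hold. The output layer forms
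\[
\Phi=\frac1\sigma\Bigl(\sum_{s<k}Q^s\dig_s(\hat z_1^{(L)})-Q^k(1-\chi_1)\Bigr).
\]

\underline{Size and bit length}: The program has $O(k^3L)$ instructions, and their list depends only on $k$ and $L$. In the column sums, $h=O(N_l\log\Lambda)$. Table~\ref{tab:bits} lists the resulting bounds. Since $N_{l-1}N_l\le W\le\Lambda$, every entry is $O(W\Lambda^{(4L+2)/k}\log^3\Lambda)=O(W\Lambda^\delta)$.
\end{proof}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\toprule
Module & Operation & Order of the bit length\\
\midrule
Input & floor units and affine map & $D\log\Lambda$\\
Column sums & $k^2$ uses of Lemma~\ref{lem:ops}(b) & $Q^2N_{l-1}N_l^{1+2/k}\log^3\Lambda$\\
Carries and sign & $2k+1$ uses of Lemma~\ref{lem:ops}(a) & $(N_{l-1}Q)^{1+1/k}N_l\log\Lambda$\\
Output & affine map & $\log\Lambda$\\
\bottomrule
\end{tabular}
\caption{Bit lengths in Theorem~\ref{thm:sharp}. The middle two rows occur once for each layer $l$.}
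\label{tab:bits}
\end{table}

The program has bounded length, so its intermediate integers also obey the bound \eqref{eq:sharp} on bit length. We now apply the two theorems in high dimension.

\begin{corollary}[Barron functions]\label{cor:barron}
Let $0<\delta<1$. Every $f\in\mathcal K_D$ is approximated uniformly within $\varepsilon$ by each of the following arithmetic architectures, none of which depends on $f$ or $\varepsilon$:
\begin{enumerate}
\item[(i)] one of width $\max\{D,2\}$ and depth $5$, with $\cB=(D/\varepsilon)^{O(1)}$;
\item[(ii)] one with $O_\delta(D)$ neurons and depth $O_\delta(1)$, with $\cB=O_\delta\bigl((D/\varepsilon)^{2+\delta}\bigr)$.
\end{enumerate}
For fixed $D\ge2$, the architecture in (ii) also attains $\cB=O_{D,\delta}(\varepsilon^{-2D/(D+3)-\delta})$. No fixed architecture, with any activations, attains an exponent smaller than $2D/(D+3)$ on all of $\mathcal K_D$.
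\end{corollary}

\begin{proof}
We use the standard sampling argument. Write $f(\x)=\mathbb E[s\rho_1(\ba\cdot\x+b)]$ with $|s|\le1$, and let $g$ be the average of $N$ independent samples. Let $\xi_i$ be independent random signs. Symmetrization and the contraction inequality \citep[Theorem 4.12]{LT} give
\[
\mathbb E\|f-g\|_\infty\le\frac4N\,\mathbb E\Bigl\|\sum_{i=1}^N\xi_i(\ba_i,b_i)\Bigr\|_1
\le4\sqrt{\frac{D+1}N}.
\]
So some ReLU network with $L=2$, $P=1$, $N=\lceil64(D+1)/\varepsilon^2\rceil$ and $W=(D+1)N$ is within $\varepsilon/2$ of $f$. Theorem~\ref{thm:sim} gives (i). Theorem~\ref{thm:sharp}, with $\delta/3$ in place of $\delta$, gives (ii).

For fixed $D$, let $\mathcal V$ be the closed symmetric convex hull of the neurons $\rho_1(\ba\cdot\x+b)$ with $\|\ba\|_2=1$ and $|b|\le1$, on the unit ball. Each member of $\mathcal V$ is uniformly within $O_D(N^{-(D+3)/(2D)})$ of a combination of $N$ such neurons with bounded coefficients \citep{Siegel}. The logarithm of the $\varepsilon$-covering number of $\mathcal V$ in $L^2$ is at least $c_D\varepsilon^{-2D/(D+3)}$ for small $\varepsilon$ \citep{SX}.

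After any ball is rescaled to the unit ball, each of $\mathcal V$ and $\mathcal K_D$ lies in a constant multiple of the other. Indeed, a neuron whose hyperplane misses the ball is affine there, and affine functions are finite combinations of the remaining neurons. The first result, on a ball containing $\Omega$, and Theorem~\ref{thm:sharp} give the upper bound. The second result, on a ball inside $\Omega$, and the count $2^{\nu(2B+1)}$ give the lower bound.
\end{proof}

The discontinuity of the floor is not essential. The elementary universal activation function of \citet{ZSY} is the bounded Lipschitz function given by $\re(t)=\dist(t,2\Z)$ for $t\ge0$ and $\re(t)=t/(1-t)$ for $t<0$.

\begin{corollary}[One continuous activation]\label{cor:euaf}
The bounds \eqref{eq:sharp} also hold for an architecture that depends only on $D,L,\delta$, uses $\re$ as its only activation, and has depth $O_{L,\delta}(1)$ and $O_{L,\delta}(D^2)$ neurons.
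\end{corollary}

\begin{proof}
Let $U\ge2$ be an integer. For $|t|\le U$,
\[
t=2U\re\Bigl(\frac{t+U}{2U}\Bigr)-U,\qquad |t|=U-U\re(1+t/U).
\]
For $t\ge1$, we have $1/t=1+\re(1-t)$. For $1\le t\le U$, the number $2U^2(\frac1t-\frac1{t+1})$ is at least $1$, and its reciprocal is $(t^2+t)/(2U^2)$. Shifting and polarizing gives products on $[-U,U]$. Finally, if $|t|\le U$ and $\fr(t)\le1-1/U$, then with $t'=t+U$,
\begin{equation}\label{eq:euaf}
\fr(t)=\tfrac12+U\bigl(\re(t'+1/U)-\re(t')\bigr)\bigl(\re(t')-\tfrac12\bigr).
\end{equation}
This covers every quotient of integers $t=a/b$ with $|a|\le U$ and $1\le b\le U$. So each instruction on integers bounded by $U$ is executed exactly by $O(1)$ neurons with $O(\log U)$-bit parameters. Choose $U\ge4(D+1)$ larger than $\sigma$ and all integers in the program of Theorem~\ref{thm:sharp}, with $\log U$ of the order in Eq.~\eqref{eq:sharp}.

For the input, we use shifted grids and a partition of unity, as in \citet{Y21}. For $0\le j\le D$, put $t_{jd}=\sigma x_d+j/(D+1)$ and
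\[
\psi_j=\rho_1\Bigl(1-\sum_{d=1}^D\rho_1\bigl(2-4(D+1)\dist(t_{jd},\Z)\bigr)\Bigr).
\]
These are computed exactly, since $\dist(t,\Z)=\re(2t)/2$ for $t\ge0$. For each $d$, at most one $j$ has $\dist(t_{jd},\Z)<1/(2D+2)$. Hence some $\psi_j$ equals $1$.

If $\psi_j>0$, then every $\dist(t_{jd},\Z)$ exceeds $1/(4D+4)$, so Eq.~\eqref{eq:euaf} computes $\fl{t_{jd}}$. This integer lies in $[0,\sigma]$ and is within $1$ of $\sigma x_d$. The proof of Theorem~\ref{thm:sharp} needs nothing else from $\hat y_d^{(0)}$. Thus the copy $\Phi_j$ of the program that starts from the digits of these integers satisfies $|\Phi_j-g|\le\varepsilon$ wherever $\psi_j>0$.

Since $|\re|\le1$, each $|\Phi_j|$ is at most $U^{O_{L,\delta}(1)}$ everywhere. Products on this larger range therefore compute $\Phi=\sum_j\psi_j\Phi_j/\sum_j\psi_j$ exactly, and $\|\Phi-g\|_\infty\le\varepsilon$.
\end{proof}

\section{Characterization of Short Parameters}

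We now show that, up to polynomial factors, simulating a wide network is all that a fixed architecture can do. The statement is exact on integer inputs.

\begin{theorem}[Integer Function]\label{thm:tc}
For a sequence of functions $F_n:\{0,\dots,2^n-1\}\to\Z_{\ge0}$, the following are equivalent.
\begin{enumerate}
\item[(a)] The sequence belongs to $\TC$.
\item[(b)] Each $F_n$ is a composition of a fixed number of fraction maps with constants of $n^{O(1)}$ bits.
\item[(c)] One arithmetic architecture computes every $F_n$, with real parameters of magnitude $2^{n^{O(1)}}$.
\end{enumerate}
\end{theorem}

For example, the reversal, the Hamming weight and the bitwise conjunction of $n$-bit integers can be computed by a bounded number of additions, multiplications and divisions, with constants of polynomial length.

\begin{theorem}[Lipschitz Function]\label{thm:converse}
Let $f:\Omega\to[0,1]$ be $A$-Lipschitz for the maximum norm, with $A\ge1$. Suppose that $\|\Phi-f\|_\infty\le\varepsilon$ for an arithmetic network $\Phi$ with depth $L$, width $w$, at most $c$ reciprocal units, and arbitrary real parameters. Then $\|g-f\|_\infty\le2\varepsilon$ for a ReLU network $g$ of depth $O(L)$ whose width and magnitude are at most
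\[
\bigl(wDA\,\varepsilon^{-1}\log(2+\cP(\Phi))\bigr)^{O_{L,c}(1)} .
\]
\end{theorem}

Consider any family of $[0,1]$-valued targets whose Lipschitz constants are polynomial in their dimension $D$. By Theorems~\ref{thm:sim} and \ref{thm:converse}, the following two properties are equivalent.
\begin{itemize}
\item A layer of $D$ floor units followed by a bounded number of neurons approximates the family, with $\log\cP$ polynomial in $D/\varepsilon$.
\item ReLU networks of bounded depth approximate the family, with width and magnitude polynomial in $D/\varepsilon$.
\end{itemize}

\subsection{Proof Idea of Theorems \ref{thm:tc} and \ref{thm:converse}}

\emph{1. Read the input as a register.} Extracting $n$ bits one at a time would take $n$ operations. But an integer already holds its own residues modulo small primes, and these residues determine its bits in constant depth.

\emph{2. Record the discrete decisions.} Real parameters cannot simply be rounded, because a small change may alter the output of a floor unit. We record every floor output and every choice of branch. Each new decision is the sign of a real polynomial of bounded degree in the earlier record, and (F2) replaces its coefficients by short integers.

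\subsection{Proof of Theorems \ref{thm:tc} and \ref{thm:converse}}

\begin{lemma}[From circuits to fraction maps]\label{lem:circuit}
There is an absolute constant $c_0$ with the following property. If a threshold circuit of depth at most $L$ and size $S$ computes $F:\{0,\dots,2^n-1\}\to\Z_{\ge0}$, then $F$ is a composition of $L+c_0$ fraction maps with constants of $S^{O(1)}$ bits.
\end{lemma}

\begin{proof}
Let $q_1<\dots<q_n$ be the first $n$ primes, with product $M_0\ge2^n$. Let $e_i\in[0,M_0)$ hold the $i$th unit vector for these primes. For $0\le X<2^n$,
\[
X=\Bigl(\sum_{i=1}^ne_i\,(X\bmod q_i)\Bigr)\bmod M_0 .
\]
By (F1), a circuit of size $S'=S^{O(1)}$ and depth at most $L'=L+c_0-1$ computes $F(X)$ from the bits of the residues $X\bmod q_i$.

We evaluate this circuit in rounds. Let $y^{(0)}\in\{0,1\}^{S'}$ contain those bits at the input nodes and zeros elsewhere. Put $y_j^{(t)}=\mathbf 1[\sum_iw_{ji}y_i^{(t-1)}\ge\tau_j]$, where each input node copies itself. Every node has its correct value in $y^{(L')}$.

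Let $p_1,\dots,p_{S'}$ be the first $S'$ primes greater than $2S'$, with product $M$. We construct registers $X_t\in[0,S'M]$ that hold
\begin{equation}\label{eq:round}
\Bigl(S'+\sum_iw_{ji}y_i^{(t-1)}\Bigr)_j\in\{0,\dots,2S'\}^{S'} .
\end{equation}
For $t=1$, this vector is a sum of $n$ vectors, of which the $i$th depends only on $X\bmod q_i$. We include the constant term in the first. Let $T_i$ give the register in $[0,M)$ that holds the $i$th vector. Every $X$ has range $q_n$ for the primes $q_i$, so Lemma~\ref{lem:fraction} gives $X_1$ as a fraction map of $X$.

For $t\ge1$, the bit $y_i^{(t)}$ is a function of $X_t\bmod p_i$. The next vector \eqref{eq:round} is thus again a sum of vectors that each depend on one residue. Lemma~\ref{lem:fraction}, with range $2S'+1$, gives $X_{t+1}$ as a fraction map of $X_t$. Finally, $F(X)=\sum_s2^sy_{i_s}^{(L')}$, where the $i_s$ are the output nodes. This is a fraction map of $X_{L'}$. In every use of the lemma, $R$, $h$ and $\log(MY)$ are $S^{O(1)}$.
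\end{proof}

\begin{lemma}[From real parameters to circuits]\label{lem:real}
Let $\Phi$ be an arithmetic network with $D$ inputs, depth $L$, width $w$, at most $c$ reciprocal units, and real parameters. For $n\ge1$, the map $\m\mapsto\fl{\Phi(\m)}$ on $\{0,\dots,2^n\}^D$ has a threshold circuit of depth $O(L)$ and size at most
\[
\bigl(2wDn\log(2+\cP(\Phi))\bigr)^{O_{L,c}(1)} .
\]
\end{lemma}

\begin{proof}
Call a quantity \emph{polynomial} if it obeys a bound of this form, and \emph{bounded} if it is $O_{L,c}(1)$. Append a floor unit to the output. Every activation satisfies $|\rho(t)|\le(2+|t|)^2$, so all values in the network are less than $2^\beta$ in absolute value, with $\beta$ polynomial.

\underline{The record}: Let $\xi$ consist of the bits of $\m$, the bits of every floor output, and one bit $\chi$ for each other unit. For a unit with pre-activation $t$, put $\chi=\mathbf 1[t\ge0]$ for $\rho_1$ and $\rho_2$, and $\chi=\mathbf 1[t\ge1]$ for $\ri$. The record has polynomial length. A floor output is linear in its own bits, and the outputs of the other units are
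\[
\chi t,\qquad \chi t^2,\qquad \chi r+(1-\chi)(2-t),\quad\text{where } r=\frac1{\chi t+1-\chi}.
\]
By induction over the layers, every pre-activation is a real polynomial of bounded degree in the record bits and the numbers $r$ of earlier layers. This polynomial does not depend on $\m$. The absolute values of its coefficients sum to at most $2^{\beta'}$ with $\beta'$ polynomial, since such sums are submultiplicative.

\underline{Denominators}: List the numbers $r_1,r_2,\dots$ in the order of their layers. Suppose that $r_i=V_i(\xi)/U_i(\xi)$ for $i<j$, with polynomials of bounded degree and $U_i(\xi)\ge1$ on every record that occurs. Substitution expresses the quantity $\chi t+1-\chi$ of the $j$th reciprocal unit as $U_j/V_j$, where $V_j$ is a bounded power of $U_1\cdots U_{j-1}$. This quantity is at least $1$. Hence $U_j\ge V_j\ge1$ and $r_j=V_j/U_j$.

There are at most $c$ such steps. Every pre-activation therefore has the form
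\[
t=U(\xi)/V(\xi),\qquad V(\xi)\ge1,
\]
where $U$ and $V$ have bounded degree and involve only bits of earlier layers. Their coefficients are at most $2^{\beta''}$ in absolute value, with $\beta''$ polynomial.

\underline{Extending the record}: Let $q$ be an integer given by polynomially many bits. The condition $t\ge q$ is equivalent to $U(\xi)-qV(\xi)\ge0$. This is a linear threshold function of polynomially many monomials in the bits of $\xi$ and $q$, and each monomial is a conjunction. By (F2) and (F1), a circuit of depth $O(1)$ and polynomial size decides it exactly. Taking $q=0$ or $q=1$ gives the bits $\chi$.

For a floor unit, round the coefficients of $U$ and $V$ to polynomially many binary places. We obtain $\widetilde U$ and $\widetilde V$ whose values are within $2^{-\beta-5}$ of those of $U$ and $V$. Since $V\ge1$ and $|t|<2^\beta$, we have $|\widetilde U/\widetilde V-t|\le1/4$. Compute $q=\fl{\widetilde U/\widetilde V+1/2}$ by (F1), so that $|q-t|<1$. Then $\fl t$ equals $q$ if $t\ge q$, and $q-1$ otherwise.

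Each layer of $\Phi$ thus adds depth $O(1)$ and polynomial size. The last floor unit gives the output.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tc}]
Lemma~\ref{lem:circuit} shows that (a) implies (b). Definition~\ref{def:fraction} shows that (b) implies (c). Lemma~\ref{lem:real} shows that (c) implies (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let $\sigma=2^n$ be the least power of two with $\sigma\ge2(A+1)/\varepsilon$, and let $J=\lceil4D/\varepsilon\rceil$. Apply Lemma~\ref{lem:real} to $\m\mapsto\sigma\Phi(\m/\sigma)$, and clip the result to $[0,\sigma]$ by (F1). This gives a circuit whose $(n+1)$-bit output $y(\m)$ satisfies
\[
|y(\m)/\sigma-f(\m/\sigma)|\le\varepsilon+1/\sigma .
\]
Replace each gate $\mathbf 1[z\ge\tau]$ by $\rho_1(z-\tau+1)-\rho_1(z-\tau)$, and carry values forward by $\rho_1$. We may assume that $|\tau|$ is at most the size of the circuit. The resulting ReLU network computes $y(\m)/\sigma$ from the bits of $\m$, and its output lies in $[0,2]$ for all real inputs.

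We produce the input bits on $J$ shifted grids. For $0\le j<J$ and $0\le m<\sigma$, put
\[
u_{jm}(t)=\rho_1(J\sigma t-Jm-j)-\rho_1(J\sigma t-Jm-j-1).
\]
This number is $0$ or $1$ unless $Jm+j<J\sigma t<Jm+j+1$. So for each $\x\in\Omega$, all but at most $D$ shifts $j$ make every $u_{jm}(x_d)$ Boolean.

For such a shift, $m_d=\sum_mu_{jm}(x_d)$ is an integer in $[0,\sigma]$ within $1$ of $\sigma x_d$. Since $u_{jm}$ is nonincreasing in $m$, the $s$th bit of $m_d$ equals
\[
\sum_m\bigl(\mathrm{bit}_s(m+1)-\mathrm{bit}_s(m)\bigr)u_{jm}(x_d).
\]
For every $j$, feed these linear forms into a copy of the network above, and let $g$ be the average of the $J$ copies. Then
\[
\|g-f\|_\infty\le\varepsilon+(A+1)/\sigma+2D/J\le2\varepsilon .
\]
The depth is $O(L)$. The width and magnitude are polynomial in $J$, $\sigma$, $D$ and the size of the circuit, as required.
\end{proof}

Lemma~\ref{lem:circuit} also removes the exponential dependence on $L$ from Theorem~\ref{thm:sim} for ReLU networks.

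\begin{corollary}[Arbitrary depth]
For every $D$ and $L$, one arithmetic architecture with $D+O(L)$ neurons approximates every ReLU network of depth $L$, width $N$ and magnitude $P$ within $\varepsilon$, with $\cB=(NL\log(2P/\varepsilon))^{O(1)}$. All implied constants are absolute.
\end{corollary}

\begin{proof}
Let $G=2NP$, and let $\sigma=2^n$ be the least power of two with $\sigma\ge3G^L/\varepsilon$. Round each $\sigma w_{ji}$ towards zero to an integer $\hat w_{ji}$. Starting from $\hat y_d=\fl{\sigma x_d}$, compute in each layer
\[
\hat z_j=\fl{\sigma b_j}+\Bigl\lfloor\sum_i\hat w_{ji}\hat y_i/\sigma\Bigr\rfloor,
\]
and pass $\rho_1(\hat z_j)$ to the next. The errors $\Delta_l=\max_j|\hat z_j^{(l)}-\sigma z_j^{(l)}|$ satisfy $\Delta_l\le NP\Delta_{l-1}+NG^{l-1}+2$, with $\Delta_0=1$. Hence $\Delta_l\le3G^l\le\sigma\varepsilon$, and all numbers have $O(n)$ bits.

By (F1), a threshold circuit of depth $O(L)$ and size $L(Nn)^{O(1)}$ computes $\hat z_1^{(L)}+\sigma^2\ge0$ from the bits of $X=\sum_d2^{(n+1)(d-1)}\fl{\sigma x_d}$. We form $X$ with $D$ floor units, apply Lemma~\ref{lem:circuit}, and undo the shift and the scale in the output layer.
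\end{proof}

\section{Conclusion}

We have shown that fixed architectures with long parameters and wide networks of fixed depth are equivalent up to polynomial factors. One fraction replaces a whole hidden layer (Theorem~\ref{thm:sim}). For ReLU networks, the bit length is nearly linear in the number of weights (Theorem~\ref{thm:sharp}), so super-expressive approximation inherits dimension-free rates. Conversely, real parameters give no further power (Theorems~\ref{thm:tc} and \ref{thm:converse}). Proving that an explicit integer function needs superpolynomial $\log\cP$ in every fixed architecture is therefore the same problem as proving that it lies outside $\TC$. Likewise, a single architecture serves for all of $\TC$ if and only if the depth hierarchy of that class collapses.

Three limitations remain. First, the architecture in Theorem~\ref{thm:sharp} grows as $\delta\to0$, and we do not know whether this is necessary. Second, $W$ counts the weights of fully connected layers; a nearly linear bound in the number of nonzero weights is open. Third, like earlier super-expressive constructions, these networks rely on arithmetic of very high precision, and our results say nothing about training them.

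\end{document}
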